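# Sharp Constants for PAC Coarse Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case sample complexity of $(\epsilon,\delta)$-PAC coarse ranking, including the leading constant. Let $m$ of the $K$ items lie outside the largest cluster. If the number of clusters or $1/\epsilon$ is $o(K)$, then $(1+o(1))K\log(m/\delta)/(2\epsilon^2)$ samples are necessary and sufficient, and the number of pairwise comparisons needed is half as large. For complete ranking the constant doubles when $K\epsilon\to0$. We also find the constant, for all cluster sizes, under the stronger tolerance that the stopping test of LUCBRank certifies. At fixed $\delta$ and with no majority cluster, that tolerance costs four times the bound above, and adaptivity cannot reduce it. The factor four is the ratio of KL-divergence to Chernoff information.

## 1 Introduction

In coarse ranking, noisy ratings are used to divide $K$ items into $c$ ordered clusters of given sizes. Best-item identification, top-$m$ selection, sorting into quantiles and complete ranking are special cases. Katariya et al. (2018) formulated the problem with an error tolerance $\epsilon$, because items rated by people are often almost tied. Their algorithm LUCBRank takes $O(K\epsilon^{-2}\log\frac{K}{\epsilon\delta})$ samples in the worst case.

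Their lower bound covers only $\epsilon=0$. It involves KL-divergences where the upper bound involves Chernoff information, and they leave this gap open. They also argue that adaptivity is of little use for complete ranking. For close means, KL-divergence and Chernoff information differ by a constant factor, so we look for exact constants. Our unit is
$$T_0=\frac{K\log(m/\delta)}{2\epsilon^2},\qquad m=K-\text{(size of the largest cluster)}.$$

We make four contributions. First, we prove that $T_0$ is a lower bound for all cluster sizes. Second, we attain it whenever $\min(c,1/\epsilon)=o(K)$. For complete ranking this takes one uniform round and a second round on a small fraction of the items. Third, we show that complete ranking attains $T_0$ only if $K\epsilon\to\infty$, and costs $2T_0$ if $K\epsilon\to0$. Fourth, we separate the *boundary tolerance* that Katariya et al. define from the *pairwise tolerance* that their stopping test certifies, and find the cost of the latter.

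The table gives the optimal budgets at fixed $\delta$, in units of $T_0$. Here $\rho$ is the fraction of items in the largest cluster. Corollary 1 covers vanishing $\delta$ as well.

| Clusters | Boundary | Pairwise | Non-adaptive (either tolerance) |
|---|---|---|---|
| complete ranking, $K\epsilon\to\infty$ | 1 | 4 | 4 |
| complete ranking, $K\epsilon\to0$ | 2 | 4 | 4 |
| $c=o(K)$, $\rho\le\frac12$ | 1 | 4 | 4 |
| $c=o(K)$, $\frac12<\rho<1$ | 1 | $(\rho^{1/3}+(1-\rho)^{1/3})^3$ | 4 |

### 1.1 Ranking using Pairwise Comparisons

With duels, the mean of an item is its Borda score, the probability that it beats a uniformly random opponent. The comparison matrix is arbitrary. The Borda reduction (Jamieson et al., 2015) simulates one sample by one duel, and so turns our direct-feedback algorithm into one with $T_0$ duels. We show that the optimum is $T_0/2$.

## 2 Related Work

### 2.1 Ranking from Pairwise Comparisons

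Heckel et al. (2019) characterize exact ranking by Borda scores up to logarithmic factors. Falahatgar et al. (2017) rank by Borda scores under pairwise tolerance with $O(K\epsilon^{-2}\log(K/\delta))$ duels. Gu and Xu (2023) find the leading constant for sorting when every comparison is flipped with the same probability, a model without near ties.

### 2.2 Relation to Bandits

The order $K\epsilon^{-2}\log(m/\delta)$ is known for the best arm (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004) and for the top $m$ arms (Kalyanakrishnan and Stone, 2010; Kalyanakrishnan et al., 2012). The last paper obtains the factor $\log m$ by counting instances that differ in one good arm. Our Lemma 3 extends that idea.

The closest work is by Hassidim et al. (2020). They find an $\epsilon$-best arm with a budget approaching $K\log(1/\delta)/(2\epsilon^2)$, and match it for a class of elimination algorithms. This is our case $m=1$. We share their idea of spending nearly the whole budget on one uniform round. Elimination does not suffice once a constant fraction of the items lies outside the largest cluster.

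Degenne and Koolen (2019) give sharp variational bounds for a fixed instance as $\delta\to0$, a limit in which $\log m$ disappears. Karpov and Zhang (2020) study coarse ranking in few rounds, without sharp constants. Our non-adaptive lower bound uses the classical two-level configuration of Bechhofer (1954). To our knowledge, the adaptive constants for $m\to\infty$ are new.

## 3 Motivation

About $\log(K/\delta)/(2\epsilon^2)$ samples per item locate every mean to within $\epsilon$. Sorting these estimates can misplace an item by $2\epsilon$, and the usual remedy is to take four times as many samples. Sequential testing does not obviously avoid this. It saves a factor four at the two hypotheses, but asymptotically nothing at their midpoint (the problem of Kiefer and Weiss, 1957).

The error $2\epsilon$ has two sources: the mean of an item is uncertain, and so is the true order statistic at its position. We arrange that only one of them is uncertain at each position. Few estimates are far off, so the order statistics in the *middle* of a long run of equal rounded estimates are known accurately. Roughly measured items can go there. The two *ends* of the run are filled with carefully measured items, which we call guards.

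## 4 Setting

Item $a$ has Bernoulli rewards with mean $p_a$, and $p_{(1)}\ge\dots\ge p_{(K)}$ are the sorted means. Let $c\ge2$ and $0=\kappa_0<\kappa_1<\dots<\kappa_c=K$. An algorithm takes $\tau$ samples and returns an ordering. Its $i$th cluster consists of positions $\kappa_{i-1}+1,\dots,\kappa_i$. We use two notions of correctness.

- **(B) Boundary tolerance.** For each $\kappa\in\{\kappa_1,\dots,\kappa_{c-1}\}$, items in positions $\le\kappa$ have $p_a\ge p_{(\kappa)}-\epsilon$, and the other items have $p_a\le p_{(\kappa+1)}+\epsilon$.
- **(P) Pairwise tolerance.** If $a$ is in a later cluster than $b$, then $p_a\le p_b+\epsilon$.

Condition (B) restates the requirement $\hat M_i\subseteq M^*_{i,\epsilon}$ of Katariya et al. It follows from (P). Indeed, among the first $\kappa$ items and any later item, one has mean at most $p_{(\kappa+1)}$, and the other half of (B) is symmetric.

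Let $T_B$ and $T_P$ be the least budgets, never to be exceeded, with which (B) and (P) can be met with probability $1-\delta$ on every instance. The superscript "duel" denotes pairwise comparisons. The superscript "na" means that the allocation is chosen before any reward is seen.

All parameters may depend on $K$. Throughout,
$$K\to\infty,\qquad \epsilon\to0,\qquad \delta\le\tfrac12,\qquad \ell:=\log(m/\delta)\to\infty,$$
with no restriction on the rates. By passing to subsequences, we may assume that the limits
$$\rho=\lim\,(1-m/K),\qquad \lambda=\lim\frac{\log K}{\log(K/\delta)}$$
exist. If $\rho<1$, then $\ell=\log(K/\delta)-O(1)$ and $\log K=(\lambda+o(1))\ell$.

Call a pair $(\alpha,\beta)$ of nonnegative numbers *feasible* if
$$\max\{\alpha x^2,\ \beta(1-x)^2,\ \alpha x^2+\beta(1-x)^2-\lambda\}\ge1\quad\text{for all }x\in[0,1].\tag{1}$$
Feasibility is symmetric in $\alpha,\beta$ and forces $\alpha,\beta\ge1$. Define
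$$\Gamma(\rho,\lambda)=\inf\{\rho\alpha+(1-\rho)\beta:(\alpha,\beta)\text{ feasible}\}.$$

## 5 Algorithm

Fix $\eta$ such that $1/\eta\ge20$ is an integer, and set
$$\gamma=\eta\epsilon,\qquad \xi=\eta^4,\qquad C=400/\eta^2,\qquad n=\Big\lceil\frac{\ell}{2(\epsilon-10\gamma)^2}\Big\rceil .$$
Terms $o(\cdot)$ refer to $K\to\infty$ with $\eta$ fixed, and are uniform over instances. Constants in $O(\cdot)$ do not depend on $\eta$.

**Algorithm 1: GuardRank** (for $\rho<1$, with rule I or rule II)

1. Sample each item $n$ times under rule I, or $2n$ times under rule II. Its *label* $y_a$ is its empirical mean rounded to the nearest multiple of $\gamma$. Let $y_{(j)}$ be the $j$th largest label.
2. For each label $y$ in use, put $D_y=\#\{a:|y_a-y|\le4\epsilon\}$ and $g_y=\lceil\xi D_y\rceil+C$. Declare $y$ *active*
   - under rule I, if it is within $2\epsilon$ of some $y_{(\kappa_i)}$ or $y_{(\kappa_i+1)}$ with $1\le i<c$;
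   - under rule II, if $D_y\ge\ell$.
3. For each active $y$, *check* $3g_y$ items with label $y$, or all of them if there are fewer. To check $a$, take $\lceil\gamma^{-2}\log(K/\delta)\rceil$ fresh samples and compute their mean $z_a$.
4. Set $y'_a=z_a$ if $a$ was checked and $|z_a-y_a|>2\gamma$. Otherwise set $y'_a=y_a$.
5. Sort by decreasing $y'_a$. In each block of ties, put the unchecked items in the middle and divide the checked items as evenly as possible between the two ends.

Two simpler procedures handle a majority cluster. Let $m_1$ positions precede that cluster and $m_2$ follow it, so that $m_1+m_2=m$. To *finish from* a set $R$, sort $R$ by its latest estimates and use its first $m_1$ and last $m_2$ items for these positions. All other items go in the majority cluster.

**TopUp** (for $\frac12<\rho<1$ and a feasible pair $\alpha\le\beta$). Sample each item $\lceil\alpha n\rceil$ times. Let $R$ consist of the $m_1+\lceil2\xi K\rceil$ empirically highest and the $m_2+\lceil2\xi K\rceil$ empirically lowest items. Bring these up to $\lceil\beta n\rceil$ samples, and finish from $R$.

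**Thin** (for $\rho=1$). This follows the halving scheme of Kalyanakrishnan and Stone (2010).

1. In round $0$, sample each item $n$ times. Keep the $s_0=\lceil\xi K\rceil$ empirically highest and the $s_0$ lowest.
2. For $r=1,2,\dots$, while $s_{r-1}\ge4m$, estimate each survivor afresh to accuracy $\gamma_r=(3/4)^r\gamma$ with failure probability $2^{-r}\delta/(100m)$. Keep the $s_r=\lfloor s_{r-1}/2\rfloor$ highest and the $s_r$ lowest.
3. Estimate each survivor afresh to accuracy $\gamma$ with failure probability $\delta/(100m)$, and finish from the survivors.

The sample sizes in steps 2 and 3 come from Hoeffding's inequality.

**Duels.** Replace the first round by $n$ independent uniform perfect matchings, and record each duel for both players. If $K$ is odd, add a dummy vertex. Its partner duels a random opponent and alone records the result. Later rounds use the Borda reduction.

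## 6 Analysis

The proofs are in the Appendix.

### 6.1 PAC Guarantee

**Theorem 1.** For large $K$, with probability at least $1-\delta$, GuardRank satisfies (B) under either rule, and TopUp and Thin satisfy (P). The guarantees for rule I and for Thin also hold with duels.

### 6.2 Sample Complexity

**Theorem 2.** Up to a factor $1+O(\eta)+o(1)$, the number of samples is always at most

- $T_0$ for Thin, and for rule I if $\min(c,1/\epsilon)=o(K)$; in both cases $T_0/2$ duels suffice;
- $2T_0$ for rule II;
- $(\rho\alpha+(1-\rho)\beta)T_0$ for TopUp.

### 6.3 Lower Bound

Say that a task *needs* $T$ samples if the following holds for every $\theta>0$ and all large $K$. Any algorithm that stops almost surely and is correct with probability $1-\delta$ on all instances has an instance on which
$$\mathbb P\big(\tau<(1-\theta)T\big)\le\delta+\theta.$$
This bounds fixed budgets and high-probability guarantees. When $\delta\to0$, it also gives $\mathbb E\tau\ge(1-o(1))T$.

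**Theorem 3.**

(a) For all cluster sizes, (B) needs $T_0$ samples, or $T_0/2$ duels.

(b) For complete ranking, (B) needs $2T_0$ samples if $K\epsilon\to0$. If $K\epsilon$ is bounded, it needs $(1+a_0)T_0$ samples for some constant $a_0>0$.

(c) If $\rho<1$, (P) needs $\Gamma(\max(\rho,\frac12),\lambda)\,T_0$ samples.

(d) If $\rho<1$, then $T_B^{\rm na}\ge(2(1+\lambda)-o(1))T_0$.

**Corollary 1 (sharp constants).**

1. If $\min(c,1/\epsilon)=o(K)$, then $T_B\sim T_0$ and $T_B^{\rm duel}\sim T_0/2$. In all cases, $1-o(1)\le T_B/T_0\le2+o(1)$.
2. For complete ranking, $T_B\sim T_0$ if and only if $K\epsilon\to\infty$, and $T_B\sim2T_0$ if $K\epsilon\to0$.
3. If $\rho<1$, then $T_P\sim\Gamma(\max(\rho,\frac12),\lambda)T_0$ and $T_B^{\rm na}\sim T_P^{\rm na}\sim2(1+\lambda)T_0$. If $\rho=1$, then $T_P\sim T_0$.

Moreover, $\Gamma(\frac12,\lambda)=2(1+\lambda)$, and for $\frac12<\rho<1$,
$$\Gamma(\rho,\lambda)<2(1+\lambda),\quad \Gamma(\rho,1)=(\rho^{1/3}+(1-\rho)^{1/3})^3,\quad \Gamma(\rho,0)=(\sqrt\rho+\sqrt{1-\rho})^2 .$$

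### 6.4 Remarks

- **KL-divergence and Chernoff information.** Two means near $\frac12$ at distance $\epsilon$ have KL-divergence $d\sim2\epsilon^2$ and Chernoff information $d^*\sim\epsilon^2/2$. For a fixed number of equal clusters and fixed $\delta$, we get $T_B\sim K\log K/d$ and $T_P\sim K\log K/d^*$. Each divergence is the exact rate for one of the two tolerances.
- **How far LUCBRank can be improved.** LUCBRank retires a boundary when the confidence intervals across it overlap by less than $\epsilon$. With valid intervals, this certifies (P) for that split. Any algorithm whose output is certified in this way obeys Theorem 3(c), whatever its sampling rule and intervals. In the example above it must lose a factor four on objective (B).
- **Adaptivity.** Under (P), with $\rho<1$, adaptivity improves the constant exactly when $\rho>\frac12$. Under (B), at fixed $\delta$ and with $K\epsilon\to\infty$, a second round saves three quarters of the budget for complete ranking. A complete ranking then costs the same, to first order, as a median split.

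## 7 Conclusion

The worst-case cost of coarse ranking depends on the size of the largest cluster, on how crowded the means must be, and on the notion of tolerance.

Two questions remain. When both $c$ and $1/\epsilon$ are $\Omega(K)$, we have determined $T_B$ only for complete ranking with $K\epsilon\to0$. In the other such cases we place the constant between $1$ and $2$. Also, our results are asymptotic and the lower-order terms of GuardRank are large, so we do not know how much of the saving is available at moderate $K$.

## 8 Appendix

### 8.1 PAC Guarantee

Let $e_a$ be the error of the empirical mean of item $a$ after a fixed number $n'\ge n$ of samples or matchings. Call $a$ *stray* if $|e_a|>\gamma/2$.

**Lemma 1.** For large $K$:

(i) $\mathbb P(|e_a|>\epsilon-9\gamma)\le2e^{-(1+\eta)\ell}=o(\delta/m)$.

(ii) A fixed set $W$ contains at least $\xi|W|/2+C$ strays with probability at most $e^{-3\ell}$.

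*Proof.* In both models the observations of one item are i.i.d. with mean $p_a$. Hoeffding's inequality gives (i), because
$$2n(\epsilon-9\gamma)^2\ge(1+\eta)\ell.\tag{2}$$

For (ii), fix $k$ items and a sign for each. We claim that
$$\mathbb P\Big(\sum\pm e_a>k\gamma/2\Big)\le e^{-n'k\gamma^2/32}\le e^{-k\eta^2\ell/64}.$$
For direct samples this follows from Hoeffding's inequality. For matchings, expose the partner and the result of each of the $k$ items in turn, one matching after another. Switching partners couples any two outcomes of a step so that the matchings differ on at most four vertices and all other results agree. The Doob martingale of the signed number of wins therefore has $n'k$ increments, each confined to an interval of length $4$. The Azuma–Hoeffding inequality proves the claim.

Now take $k=\lceil\xi|W|/2+C\rceil$. There are at most $2^k\binom{|W|}{k}\le(4e/\xi)^k$ choices of items and signs. For large $K$ the union bound is at most $e^{-k\eta^2\ell/128}\le e^{-3\ell}$. ∎

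For GuardRank, put $W_y=\{a:|p_a-y|\le\epsilon\}$. This set is nonempty for $O(K/\eta)$ multiples $y$ of $\gamma$. Since $\rho<1$, Lemma 1 and Hoeffding's inequality show that the following event $\mathcal E$ has probability $1-o(\delta)$:

- every item has $|y_a-p_a|\le\epsilon-3\gamma$, and hence $|W_y|\le D_y$;
- for each label $y$, the set $W_y$ contains at most $g_y$ strays;
- every checked item has $|z_a-p_a|\le\gamma$.

On $\mathcal E$, the final label $y'_a$ is within $\epsilon-3\gamma$ of $p_a$. It is within $3\gamma$ if $a$ is checked or not stray. Sorting does not increase the maximum error, so
$$|y_{(j)}-p_{(j)}|\le\epsilon-3\gamma,\qquad |y'_{(j)}-p_{(j)}|\le\epsilon-3\gamma\qquad\text{for all }j.\tag{3}$$

**Lemma 2 (guards).** On $\mathcal E$, if the item $a$ in position $j$ has an active label $y_a$, then $|p_a-p_{(j)}|\le\epsilon$.

*Proof.* If $a$ is checked, then $|p_a-y'_{(j)}|\le3\gamma$, and (3) completes the proof.

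Otherwise let $y=y_a$. Exactly $3g_y$ items with label $y$ were checked. They lie in $W_y$, so at least $2g_y$ of them are not stray. These have $|z_b-y|\le2\gamma$ and keep their label. Hence at least $g_y$ items precede $a$ within its block, and at least $g_y$ follow it.

An item $b$ with $p_b>y+3\gamma$ and $y'_b\le y$ must be stray. It also has $p_b\le y+\epsilon$, so it lies in $W_y$. Therefore
$$\#\{b:p_b>y+3\gamma\}\le\#\{b:y'_b>y\}+g_y\le j-1,$$
which gives $p_{(j)}\le y+3\gamma$. Symmetrically, $p_{(j)}\ge y-3\gamma$. Finally, $|p_a-y|\le\epsilon-3\gamma$. ∎

#### Proof of Theorem 1

An item in position $j$ with $|p_a-p_{(j)}|\le\epsilon$ satisfies (B) at every boundary. For GuardRank it thus remains to treat an item $a$ with an inactive label.

*Rule I.* Suppose $a$ is in a position $j\le\kappa$, where $\kappa$ is a boundary. By (3), $y_a\ge y'_{(\kappa)}\ge y_{(\kappa)}-2\epsilon$. Since $y_a$ is inactive, it follows that $y_a>y_{(\kappa)}+2\epsilon$. Hence $p_a>y_{(\kappa)}+\epsilon\ge p_{(\kappa)}$. The case $j>\kappa$ is symmetric.

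*Rule II.* Call an item *isolated* if fewer than $\ell$ means lie within $2\epsilon$ of its own. On $\mathcal E$, every item with an inactive label is isolated. There are at most $K\ell$ pairs $(a,b)$ with $a$ isolated and $|p_a-p_b|\le2\epsilon$, and this set of pairs is not random. With $2n$ samples per item, Hoeffding's inequality and (2) give
$$\mathbb P(|e_a-e_b|>\epsilon-9\gamma)\le2e^{-(1+\eta)\ell}.$$
So with probability $1-o(\delta)$, all these pairs have $|e_a-e_b|\le\epsilon-9\gamma$.

Now let $p_b>p_a+\epsilon$. We claim that $y'_b>y_a$. If $p_b>p_a+2\epsilon$, or if $b$ was relabelled, this follows from $\mathcal E$. Otherwise it follows from the bound on $|e_a-e_b|$, since rounding changes a difference by at most $\gamma$. All such items $b$ therefore precede $a$. If $a$ is in position $j$, this gives $p_{(j)}\le p_a+\epsilon$. The bound $p_{(j)}\ge p_a-\epsilon$ is symmetric.

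*TopUp.* Draw $\lceil\beta n\rceil$ rewards of every item in advance. Then the first-round estimate $\hat p^\alpha_a$ and the full estimate $\hat p^\beta_a$ are defined for all items. By Lemma 1, with probability $1-o(\delta)$ at most $2\xi K$ items are stray for either estimate.

In that case the upper part of $R$ contains $m_1$ items whose two estimates differ by at most $\gamma$. So each $b$ in the first $m_1$ positions has $\hat p_b^\beta\ge\hat p_a^\alpha-\gamma$ for all $a\notin R$. The last $m_2$ positions are symmetric. A violation of (P) thus requires distinct items $a,b$ with $|e_a|+|e_b|>\epsilon-\gamma$, where $e_b$ is the error of $\hat p^\beta_b$ and $e_a$ is the error of one of the two estimates of $a$.

Put $\epsilon'=\epsilon-9\gamma$, and take the largest $x\in\{0,\eta,\dots,1\}$ with $|e_a|\ge x\epsilon'$. Then $|e_b|\ge(1-x)\epsilon'$. For fixed $x$, write $A=\alpha x^2$ and $B=\beta(1-x)^2$. Union bounds over $a$, over $b$, and over pairs bound the probability of this event by
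$$O(1)\min\{Ke^{-(1+\eta)\ell A},\ Ke^{-(1+\eta)\ell B},\ K^2e^{-(1+\eta)\ell(A+B)}\}.$$
By (1), this is at most $Ke^{-(1+\eta-o(1))\ell}=o(\delta)$.

*Thin.* For large $K$, every $s_r$ is at least $2m$. Put $(\epsilon_0,\gamma_0)=(\epsilon-9\gamma,\gamma)$, and $\epsilon_r=\gamma_r$ for $r\ge1$. Call round $r$ *good* if two conditions hold:

- the $m$ best and $m$ worst items entering the round have errors at most $\epsilon_r$;
- at most $s_r-m$ items have errors above $\gamma_r$.

Round $0$ is good with probability $1-o(\delta)$ by Lemma 1. For $r\ge1$, at most $5s_r$ items enter, and $s_r-m\ge s_r/2$. A union bound and Markov's inequality show that the round fails with probability at most $(2m+10)2^{-r}\delta/(100m)$. Fewer than $8m$ items reach the last step. So with probability at least $1-\delta$, all rounds are good and all final errors are at most $\gamma$.

Let $u_r$ be the $m$th largest mean among the items kept in round $r$. We claim that every item discarded in that round has mean at most $u_r+\epsilon_r+\gamma_r$. This is clear if the $m$ best are kept. Otherwise the best discarded item has error at most $\epsilon_r$. Its estimate is no larger than those of $m$ kept items with errors at most $\gamma_r$, which proves the claim.

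The claim also gives $u_{r-1}\le u_r+\epsilon_r+\gamma_r$. Let $u$ be the last $u_r$. Every discarded item then has mean at most $u+\sum_r(\epsilon_r+\gamma_r)\le u+\epsilon-2\gamma$. The items in the first $m_1$ positions have means at least $u-2\gamma$. The last $m_2$ positions are symmetric, and two survivors are inverted by at most $2\gamma$. Hence (P) holds. ∎

### 8.2 Sample Complexity

#### Proof of Theorem 2

We have $Kn=(1+O(\eta)+o(1))T_0$, and $n$ matchings use $n\lceil K/2\rceil$ duels.

In GuardRank, $\sum_yD_y\le9K/\eta$. Rule I has $O(\min(c,1/\epsilon)/\eta)$ active labels, and rule II has at most $9K/(\eta\ell)$. Both counts are $o(K)$. So at most $27\xi K/\eta+o(K)$ items are checked, at a cost of $(O(\xi/\eta^3)+o(1))T_0=(O(\eta)+o(1))T_0$.

In Thin, the rounds $r\ge1$ cost
$$\sum_{r\ge1} O\big(2^{-r}s_0\,(16/9)^r\gamma^{-2}(\ell+r)\big)=O(\eta^2)T_0,$$
and the last step costs $O(m\ell/\gamma^2)=o(T_0)$.

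In TopUp, $|R|=(1-\rho+4\xi+o(1))K$, which gives the stated bound. ∎

### 8.3 Lower Bound

We draw the instance at random. The items are divided into *units* of one or two items, and the units receive independent *types*. One type is called *plain*, and each other type has probability $\pi$. Let $\omega$ be the vector of types, and let $t$ be the transcript, including the output $\sigma$. For another type vector $\omega'$, put
$$Z(\omega')=\log\frac{\mathbb P_\omega(t)}{\mathbb P_{\omega'}(t)}.$$

An *$r$-edit rule* assigns to each $(\omega,\sigma)$ a possibly empty set $\mathcal S(\omega,\sigma)$ of type vectors, each obtained by changing exactly $r$ plain units of $\omega$. It must have two properties:

- $\sigma$ is incorrect for every $\omega'\in\mathcal S(\omega,\sigma)$;
- given $(\omega',\sigma)$, at most one $\omega$ has $\omega'\in\mathcal S(\omega,\sigma)$.

**Lemma 3.** For an algorithm with error probability at most $\delta$, any $r$-edit rule and any $z$,
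$$\mathbb E\,\#\{\omega'\in\mathcal S(\omega,\sigma):Z(\omega')\le z\}\le\delta e^z/\pi^r .$$

*Proof.* Each triple $(\omega,\omega',t)$ counted on the left has weight
$$\mathbb P(\omega)\mathbb P_\omega(t)\le\pi^{-r}e^z\,\mathbb P(\omega')\mathbb P_{\omega'}(t).$$
Each pair $(\omega',t)$ arises at most once, and only if the algorithm errs on it. Summing proves the bound. ∎

**Lemma 4.** Suppose $\omega'$ changes one unit, and shifts by $\pm x$ the success probability of each observation involving that unit. Suppose these probabilities lie within $w<\frac12$ of $\frac12$ under both $\omega$ and $\omega'$, and put $v=1-4w^2$. If $N$ is the number of such observations, then
$$\mathbb P_\omega\big(Z(\omega')>2(1+\eta)x^2N/v^2+\eta\ell\big)\le e^{-\eta^2\ell}.$$

*Proof.* On this range, $p(1-p)\ge v/4$. Each such observation therefore adds to $Z$ a term with conditional mean at most $2x^2/v$, lying in an interval of length at most $4x/v$. By Hoeffding's lemma, the running value of $\exp(\eta Z-2\eta(1+\eta)x^2N/v^2)$ is a nonnegative supermartingale. Apply Markov's inequality at the stopping time. ∎

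Call a plain unit *typical* if the event in Lemma 4 occurs for none of its alternative types. With probability $1-o(1)$, all but $o(K)$ plain units are typical. It suffices to prove each lower bound for the random instance, since some fixed instance is then at least as hard. At the end of each proof we let $\eta\to0$.

#### Proof of Theorem 3(a)

Choose $i$ with $\kappa_{i-1}\le K/2\le\kappa_i$. Since $\kappa_{i-1}+(K-\kappa_i)\ge m$, there is a boundary $\kappa$ with
$$\min(\kappa,K-\kappa)\ge m/2.\tag{4}$$

The units are single items, with $p_a=\frac12+u_a$. The types are $u_a=0$ (plain), $u_a=x$ (high) and $u_a=-x$ (low), where $x=(1+\eta)\epsilon$ and $\pi=\eta^2m/K$. With probability at least $1-2\eta$, fewer than $\eta m$ items are not plain.

On this event $p_{(\kappa+1)}\le\frac12\le p_{(\kappa)}$, and this remains true after one more item is changed. In both instances, a correct output has all high items in the first $\kappa$ positions and all low items after them.

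When this event holds and $\sigma$ is correct, define one edit for each plain item. Make the item high if its position exceeds $\kappa$, and low otherwise. The output becomes incorrect. The edited item is the only non-plain item on the wrong side, so $\omega$ can be recovered. This is a $1$-edit rule.

By Lemma 3, the expected number of edits with $Z\le(1-\eta)\ell$ is at most $Ke^{-\eta\ell}/\eta^2=o(K)$. Let $N_a$ count the observations involving $a$. With probability at least $1-\delta-2\eta-o(1)$, there are then $(1-\eta-o(1))K$ typical items with
$$2(1+\eta)x^2N_a/v^2\ge(1-2\eta)\ell .$$
As $v\to1$, we get $\tau=\sum_aN_a\ge(1-O(\eta))T_0$.

For duels, let $a$ beat $b$ with probability $\frac12+u_a-u_b$. Then $p_a-p_b=\frac K{K-1}(u_a-u_b)$, so the same edits apply. Changing $u_a$ affects only the duels of $a$, each by $\pm x$. The argument is unchanged, except that $\sum_aN_a=2\tau$. ∎

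#### Proof of Theorem 3(b)

For complete ranking, (B) says that the item in position $j$ has mean within $\epsilon$ of $p_{(j)}$.

Form $k$ units of two items. Unit $i$ has centre $\frac12+3(i+1)\epsilon$. In the plain type, both means equal the centre. In the other two types they equal the centre $\pm x$, in either order, where $x=(1+\eta)\epsilon/2$ and $\pi=\eta$. Means in different units differ by more than $\epsilon$. A correct output therefore gives each unit its own two positions, and orders every non-plain unit correctly.

Given a correct output, edit a plain unit to the type that contradicts its output order. It is then the only wrongly ordered non-plain unit, so this is a $1$-edit rule. By Lemma 3, the expected number of edits with $Z\le(1-\eta)\ell$ is $o(K)$. Suppose $k=\Omega(K)$. By Lemma 4, with probability at least $1-\delta-o(1)$, at least $(1-O(\eta))k$ units each receive at least
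$$(1-O(\eta))\,2v^2\ell/\epsilon^2=(1-O(\eta))\,4v^2T_0/K\tag{5}$$
samples.

If $K\epsilon\to0$, take $k=\lfloor K/2\rfloor$ and give a leftover item mean $\frac12$. Then $v\to1$, and (5) gives $\tau\ge(2-O(\eta))T_0$.

If $K\epsilon$ is bounded, take $k=\lfloor\min(K/4,\,0.01/\epsilon)\rfloor=\Omega(K)$. Then $w=0.05$ is valid for large $K$, so $v^2\ge0.98$ in (5). Draw the other $K-2k$ items as in part (a). They belong in the last $K-2k$ positions, and the argument of (a) applies to them with the boundary in the middle of those positions. Adding the two contributions gives, with probability at least $1-\delta-O(\eta)$,
$$\tau\ge(1-O(\eta))(1+1.9k/K)T_0.\qquad∎$$

#### Proof of Theorem 3(c)

The units are single items, with $p_a=\frac12+u_a$. The plain type is $u_a=0$. The other types are $\pm j\gamma$ for $1\le j\le1/\eta+1$, with $\pi=\eta^2/4$. With probability $1-o(1)$, at most $2\eta K$ items are not plain. Write $Z_a(u)$ for the log-likelihood ratio of changing a plain item $a$ to type $u$. Changing two items adds their ratios.

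*Step 1: three edit rules.* Fix types $h>0$ and $-h'<0$ with $h+h'>\epsilon$, and suppose the output satisfies (P). Let $i_+$ be the last cluster containing type $h$, or $0$ if there is none. Let $i_-$ be the first cluster containing type $-h'$, or $c+1$ if there is none. By (P), $i_+\le i_-$.

Take plain items $b$ in cluster $i$ and $a$ in cluster $j>i$. At least one of the following cases applies.

1. If $i<i_+$, change $b$ to $-h'$.
2. If $j>i_-$, change $a$ to $h$.
3. If $i_+\le i<j\le i_-$, make both changes.

In each case the output now violates (P). A changed item $a$ lies in a strictly later cluster than every other item of type $h$. A changed item $b$ lies in a strictly earlier cluster than every other item of type $-h'$. So the changes can be identified, and each case defines an edit rule.

Call a single edit *cheap* if $Z\le(1-\eta)\ell$, and a double edit *cheap* if $Z\le(1+\lambda-\eta)\ell$. By Lemma 3, their expected numbers under each rule are at most
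$$me^{-\eta\ell}/\pi=o(K)\qquad\text{and}\qquad me^{(\lambda-\eta)\ell}/\pi^2=o(K^2).$$
There are finitely many choices of $(h,h')$. So with probability at least $1-\delta-o(1)$, the output is correct and only $o(K^2)$ pairs $(a,b)$ have a cheap edit.

*Step 2: most pairs are nearly feasible.* Put $\nu_a=2\epsilon^2N_a/\ell$, so that the average of the $\nu_a$ is $\tau/T_0$. The pair $(4,4)$ is feasible, so $\Gamma\le4$ and we may assume $\tau\le4T_0$. Then all but $O(\sqrt\eta)K$ items are plain, typical, and have $\nu_a\le\eta^{-1/2}$. Call a pair of such items *good* if they lie in different clusters and have no cheap edit.

Given $x\in[0,1]$, choose types with $x\epsilon<h\le(x+\eta)\epsilon$ and $(1-x)\epsilon<h'\le(1-x+\eta)\epsilon$. For a good pair, typicality gives
$$Z_a(h)/\ell\le\nu_ax^2+O(\sqrt\eta),\qquad Z_b(-h')/\ell\le\nu_b(1-x)^2+O(\sqrt\eta).$$
One of the three edits applies and is not cheap. Hence
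$$\max\{\nu_ax^2,\ \nu_b(1-x)^2,\ \nu_ax^2+\nu_b(1-x)^2-\lambda\}\ge1-O(\sqrt\eta)$$
for all $x$. For small $\eta$, it follows that $(1+O(\sqrt\eta))(\nu_a,\nu_b)$ is feasible.

*Step 3: averaging.* If $\rho>\frac12$, draw $a$ uniformly from the largest output cluster and $b$ uniformly from the other items. The pair is good with probability $1-O(\sqrt\eta)$. Since feasibility is symmetric, the order of their clusters does not matter. Taking expectations over this draw,
$$(1+o(1))\,\tau/T_0\ge\mathbb E[\rho\nu_a+(1-\rho)\nu_b]\ge(1-O(\sqrt\eta))\,\Gamma(\rho,\lambda).$$

If $\rho\le\frac12$, draw integers $j\in[1,(\frac12-2\eta)K]$ and $s\in[(\frac12+\eta)K,(\frac12+2\eta)K]$ uniformly and independently. Take the items in positions $j$ and $j+s$. For large $K$ they lie in different clusters. The pair is uniform over $\Theta(\eta K^2)$ pairs, and each item belongs to it with probability at most $(2+O(\eta))/K$. So the pair is again good with probability $1-O(\sqrt\eta)$, and
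$$(1+O(\eta))\,\tau/T_0\ge\mathbb E[(\nu_a+\nu_b)/2]\ge(1-O(\sqrt\eta))\,\Gamma(\tfrac12,\lambda).\qquad∎$$

#### Proof of Theorem 3(d)

Take $\kappa$ as in (4), and let $x=(1+\eta)\epsilon/2$. Give a uniformly random set of $\kappa$ items mean $\frac12+x$, and give the rest mean $\frac12-x$. Condition (B) requires identifying this set. Fix the algorithm's internal randomness so that its error under this prior is at most $\delta$.

Let $n'=\lceil(1-4\eta)\epsilon^{-2}\log(K^2/\delta)\rceil$, and suppose the budget is at most $(1-\eta)Kn'$. Then a fixed set $V$ of at least $\eta K$ items receives at most $n'$ samples each. Give each of them exactly $n'$ samples, and reveal all means outside $V$. The Bayes rule selects the items of $V$ with the largest reward sums. It fails if some high item has sum below $n'/2$ and some low item has sum above $n'/2$.

For a fair coin, the sum lies in $[n'/2-\sqrt{n'},n'/2)$ with probability at least $0.4$ when $K$ is large. By a change of measure, an item of $V$ falls on the wrong side of $n'/2$ with probability at least
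$$0.4\,(1-4x^2)^{n'/2}\Big(\frac{1-2x}{1+2x}\Big)^{\sqrt{n'}}=e^{-(2+o(1))n'x^2}\ge\sqrt\delta\,K^{\eta-1}.$$
With probability $1-o(1)$, the set $V$ contains at least $c_1K$ items of each kind, for a constant $c_1>0$. Since $\delta\le\frac12$, the Bayes error is at least
$$(1-o(1))\big(1-e^{-c_1\sqrt\delta K^\eta}\big)^2\ge(2-o(1))\delta.$$
This is a contradiction. It remains to note that $K\epsilon^{-2}\log(K^2/\delta)\sim2(1+\lambda)T_0$. ∎

### 8.4 Proof of Corollary 1

We first evaluate $\Gamma$. We have $\min_x(\alpha x^2+\beta(1-x)^2)=(1/\alpha+1/\beta)^{-1}$. So $1/\alpha+1/\beta\le1/(1+\lambda)$ is sufficient for feasibility, and it is necessary when $\lambda=0$. Optimizing over such pairs gives
$$\Gamma(\rho,\lambda)\le(1+\lambda)(\sqrt\rho+\sqrt{1-\rho})^2,$$
with equality for $\lambda=0$. The right side equals $2(1+\lambda)$ at $\rho=\frac12$ and is smaller elsewhere.

Next choose $x$ in (1) so that $\alpha x^2=\beta(1-x)^2$. The common value is
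$$z=(\alpha^{-1/2}+\beta^{-1/2})^{-2}\le(\alpha+\beta)/8.$$
Feasibility forces $z\ge(1+\lambda)/2$, so $\Gamma(\frac12,\lambda)=2(1+\lambda)$. For $\lambda=1$ the condition $z\ge1$ is also sufficient, and Hölder's inequality gives the formula for $\Gamma(\rho,1)$.

Finally, take $\lceil\epsilon^{-2}\log(K^2/\delta)\rceil$ samples of each item and sort the empirical means. By Hoeffding's inequality, a pair with gap above $\epsilon$ is inverted with probability at most $\delta/K^2$, so (P) holds with probability $1-\delta$. This gives the upper bounds on $T_B^{\rm na}$ and $T_P^{\rm na}$, and on $T_P$ when $\rho\le\frac12$. The other upper bounds follow from Theorems 1 and 2 as $\eta\to0$. Theorem 3 supplies all the lower bounds. ∎
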